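# A Short Proof of the Restricted Breakdown Theorem for Trimmed Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallegos and Ritter proved that the means of the trimmed maximum likelihood estimator of a normal mixture with HDBT-constrained covariance matrices resist gross outliers if the data are in general position and have a certain separation property. We give a short proof by assigning each retained observation to its nearest mean. It covers full, diagonal, and spherical covariance matrices at once, needs a weaker separation property, and bounds the means explicitly. The same device yields their breakdown point of the covariance matrices. In the theorem on the means, one threshold has to be rounded up, and scatter matrices have to be read as their diagonal parts in the diagonal model. Examples show that the theorem is false otherwise.

*AMS (2000) subject classification.* Primary 62H12; Secondary 62F35.

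*Keywords and phrases.* Normal mixtures, HDBT constraints, trimming, MTLE, restricted breakdown point, determinant criterion.

## 1 Introduction

**1.1. History, background, and outline.** Maximum likelihood estimation of normal mixtures meets two obstacles. The likelihood is unbounded when the covariance matrices vary freely, Day (1969), and a single remote observation can capture a component, Hennig (2004). Hathaway (1985) dealt with the first by constraining the scales relative to each other. Trimming the likelihood, applied to mixtures by Neykov et al. (2007), addresses the second.

Even with trimming, the robustness of the means depends on the cluster structure of the data, as García-Escudero and Gordaliza (1999) observed for $k$-means. Gallegos and Ritter (2005, 2009a) made this precise for trimmed clustering by restricting the breakdown point to well-separated data sets. Ruwet et al. (2013) study the breakdown of the related TCLUST procedure.

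The corresponding result for mixtures is Theorem 4.4 of Gallegos and Ritter (2009b), a paper cited below as GR. We know of no other proof than theirs, which works with posterior probabilities throughout.

- It first bounds the covariance matrices. It then sends the outliers to infinity and shows that certain posterior probabilities vanish in the limit.
- This leaves a determinant inequality to be verified for all stochastic weight matrices. That takes weighted analyses of variance, an extremal problem for stochastic matrices, a decomposition of such matrices into partitions, and the convexity of matrix inversion.

We show that these steps can be avoided. In Section 2, we bound the mixture density at a point in terms of its distance to the nearest mean. The bound contains no weights and leads at once to an inequality between two determinants, Proposition 2.2. In Section 4, separation turns this inequality into the statement that *every mean is the nearest mean of some original observation*. The same inequality then bounds the distance between the two. No limit and no prior bound on the covariance matrices is needed.

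Our Theorem 4.3 contains all four parts of GR's Theorem 4.4, with the two readings mentioned in the abstract; these are justified in Section 4.5. Section 3, which Section 4 does not use, obtains GR's other main result, their Theorem 3.2 on the covariance matrices. No lemma of the cited papers is assumed.

Several ingredients are borrowed. Bounding a mixture by its largest component is a familiar device. Minimal distance partitions and the pooled determinant are classical, see Friedman and Rubin (1967) and Gallegos and Ritter (2005). The comparison mixtures with equal mixing rates are GR's. So is the plan of Lemma 4.2, which compares two partitions through their common refinement and has precursors in Gallegos and Ritter (2005, 2009a). Our contribution is the direct passage from the mixture likelihood to ordinary partitions. After it, the extremal problem becomes a pigeonhole count.

**1.2. General notation.** The symbol $\succeq$ denotes the Löwner ordering, $|v|$ the Euclidean norm of $v\in\mathbb R^d$, and $\|v\|_V^2=v^{\mathrm T}V^{-1}v$. The following table allows us to treat the three normal models together.

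| model | covariance matrices | $[v]$ | $h$ | $p$ |
|---|---|---|---|---|
| full | arbitrary | $vv^{\mathrm T}$ | $d$ | $1$ |
| diagonal | diagonal | $\operatorname{diag}(v_1^2,\dots,v_d^2)$ | $1$ | $1$ |
| spherical | multiples of $I_d$ | $(v^{\mathrm T}v/d)\,I_d$ | $1$ | $d$ |

All matrices below are symmetric and of the type of the model. In each case, $[v]\succeq0$, $\operatorname{tr}[v]=|v|^2$, and $\operatorname{tr}V^{-1}[v]=\|v\|_V^2$ for $V\succ0$.

A finite set $U$ has centroid $\bar x_U$ and *SSP matrix* $W_U=\sum_{x\in U}[x-\bar x_U]$, with $W_\emptyset=0$. For a partition $\mathcal T$ of a set $T$, empty clusters allowed, we put $W_{\mathcal T}=\sum_{U\in\mathcal T}W_U$ and $S_{\mathcal T}=W_{\mathcal T}/|T|$.

A data set $D$ of $n$ points is *admissible* if $W_U\succ0$ for all its $(h+1)$-element subsets $U$. This is general position in the sense of GR. We write $\lambda(D)>0$ for the smallest eigenvalue of all these matrices $W_U$.

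**1.3. The normal MTLE.** Fix the number $g$ of components, the number $r$ of retained observations, $gh+1\le r\le n$, and $0<c\le1$. A parameter $\theta$ consists of mixing rates $\alpha_j$, means $m_j$, and covariance matrices $V_j\succ0$, $1\le j\le g$, subject to the *HDBT constraints*
$$V_j\succeq cV_k\quad\text{for all }j,k. \tag{1.1}$$
The *maximum trimmed likelihood estimate* (MTLE) for an admissible data set $M$ minimizes
$$\ell(R,\theta)=-\frac2r\sum_{x\in R}\ln\sum_{j=1}^g\alpha_j\mathrm N_{m_j,V_j}(x)-d\ln2\pi$$
over all $\theta$ and all $r$-element subsets $R\subseteq M$. Our results hold for every minimizer.

An estimate *breaks down* with $D$ under $m$ replacements if it is confined to no compact set as at most $m$ points of $D$ are replaced in an admissible way. For covariance matrices, compactness refers to the positive-definite cone. The smallest such fraction $m/n$ is the *individual breakdown point*, Donoho and Huber (1983), denoted by $\beta_{\rm mean}(D)$ or $\beta_{\rm Cov}(D)$. Its minimum over a class of data sets is the *restricted* breakdown point.

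## 2 The Nearest-Mean Bound

Given $R$ and $\theta$, let $V$ be one of the matrices $V_j$ with the smallest determinant. *Assign* each $x\in R$ to one index $j$ that minimizes $\|x-m_j\|_V$, write $m(x)=m_j$, and put
$$A=\sum_{x\in R}[x-m(x)].$$

**2.1 Lemma.** *Let $R$ be an $r$-element subset of an admissible data set.*

*(a) If $\mathcal T$ is the partition of a subset $T\subseteq R$ by assigned indices, then $A\succeq W_{\mathcal T}$. If $R$ contains at least $gh+1$ points of an admissible set $D$, then $A\succeq\lambda(D)I_d$. In particular, $A\succ0$ in any case.*

*(b) We have*
$$\ell(R,\theta)\ \ge\ \ln\det V+\frac cr\operatorname{tr}V^{-1}A\ \ge\ d+\ln\det\frac{cA}r .$$

PROOF. (a) The first claim is Steiner's formula A.1(a), applied to each cluster. Among $gh+1$ points, some $h+1$ share an index, which gives the second claim. For the third, let $D$ be the admissible set containing $R$.

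(b) For all $j$, we have $\det V_j\ge\det V$ and, by (1.1), $V_j^{-1}\succeq cV^{-1}$. Hence
$$\mathrm N_{m_j,V_j}(x)\le(\det2\pi V)^{-1/2}\exp\Big(-\frac c2\|x-m(x)\|_V^2\Big).$$
The right side does not depend on $j$, so it also bounds the mixture. Taking logarithms and summing over $R$ gives the first inequality. The second is Lemma A.2(b) with $B=cA/r$. ∎

**2.2 Proposition.** *Let $g\ge2$ and let $A$ belong to an MTLE for the admissible set $M$. For every partition $\mathcal R$ of any $r$-element subset $R\subseteq M$ in $g$ nonempty clusters,*
$$\det A<g^2c^{-d}\det W_{\mathcal R}.$$

PROOF. Some cluster has at least $h+1$ points, so $S_{\mathcal R}\succ0$. Let $\theta$ have mixing rates $1/g$, the centroids of $\mathcal R$ as means, and the common covariance matrix $S_{\mathcal R}$. At each $x\in R$, drop all components but that of its own cluster. This strictly decreases the density, whence
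$$\ell(R,\theta)<2\ln g+\ln\det S_{\mathcal R}+\frac1r\operatorname{tr}S_{\mathcal R}^{-1}W_{\mathcal R}=2\ln g+d+\ln\det\frac{W_{\mathcal R}}r .$$
By optimality and Lemma 2.1(b), the left side is at least $d+\ln\det(cA/r)$. ∎

**2.3. Existence and likelihood equations.** Suppose that $R$ contains at least $gh+1$ points of an admissible set $D$ and that $\ell(R,\theta)\le C$. By Lemma 2.1, the eigenvalues $v_i$ of $V$ satisfy
$$\sum_{i=1}^d\Big(\ln v_i+\frac{c\lambda(D)}{rv_i}\Big)\le C. \tag{2.1}$$
Each summand is bounded below and tends to $\infty$ as $v_i\to0$ or $v_i\to\infty$. Since $cV\preceq V_j\preceq V/c$, all $V_j$ lie in a compact set determined by $C$ and $D$. Moreover, as in GR, projecting $m_j$ onto $\operatorname{conv}R$ in the norm $\|\cdot\|_{V_j}$ does not increase $\ell$. Thus, for each $R$, the continuous function $\ell$ need only be minimized over a compact set, and an MTLE exists.

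The constraints (1.1) allow us to move each $m_j$ freely and to multiply all $V_j$ by a common factor. Differentiation in these directions shows that an MTLE satisfies
$$\sum_{x\in R}w_j(x)(x-m_j)=0,\qquad\sum_{x\in R}\sum_jw_j(x)\|x-m_j\|_{V_j}^2=rd, \tag{2.2}$$
where the $w_j(x)$ are the posterior probabilities. For the same reason, (2.2) holds for the output of an *M-step*. This is a maximizer of $\sum_{x\in R}\sum_j w_j(x)\ln\mathrm N_{m_j,V_j}(x)$ for given $R$ and given weights $w_j(x)\ge0$ with $\sum_jw_j(x)=1$.

## 3 Breakdown Point of the Covariance Matrices

**3.1 Theorem.** *(Individual breakdown point of the covariance matrices; GR, Theorem 3.2.) Let $D$ be admissible.*

*(a) Assume $2r\ge n+g(h+1)$. Under at most $n-r+g-1$ replacements, the MTLE's of the covariance matrices stay in a compact set that does not depend on the replacements.*

*(b) The covariance matrices of the MTLE, and those returned by any M-step, break down under $n-r+g$ replacements.*

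*(c) Under the assumption of (a), $\beta_{\rm Cov}(D)=(n-r+g)/n$.*

PROOF. (a) Retain $r-g+1$ original points and $g-1$ further points of the modified set. Use the origin and these $g-1$ points as means, with $\alpha_j=1/g$ and $V_j=I_d$. This shows that the minimum of $\ell$ is at most $C=2\ln g+\max_{x\in D}|x|^2$. The optimal subset contains at least $2r-n-g+1\ge gh+1$ points of $D$, so (2.1) applies.

(b) Choose replacements at distance at least $t$ from $D$ and from each other. Any $r$-element subset $R$ contains $g$ replacements and one more point, hence $g+1$ points with mutual distances at least $t$. By (2.2), each $x\in R$ has an index $j$ with $\|x-m_j\|^2_{V_j}\le rd$. Two of the $g+1$ points, $x$ and $y$, share such an index. Then $\|x-y\|_{V_j}^2\le4rd$, so $V_j$ has an eigenvalue of at least $t^2/(4rd)$. Let $t\to\infty$.

Part (c) combines (a) and (b). ∎

## 4 Restricted Breakdown Point of the Means

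From now on, $g\ge2$ and $r<n$. Given an integer $u\le n/g$ and $0<\varrho<1$, put
$$q=\Big\lceil\max\Big\{2r-n,\ (g-1)gh+1,\ \frac{n-u}{1-\varrho}\Big\}\Big\rceil,$$
$$\kappa=\begin{cases}\varrho(1-\varrho),&g=2,\\ \varrho/2,&g\ge3,\end{cases}\qquad\gamma=\frac{g-2}{2(g-1)}.$$
The condition $q<r$ used below is equivalent to GR's assumptions $r\ge(g-1)gh+2$ and $n-(1-\varrho)(r-1)\le u$.

**4.1. The separation property.** Assume $q<r$. Let $\mathcal P=\{P_1,\dots,P_g\}$ be a partition of an admissible set $D$ in clusters of size at least $u$, and let $T\subseteq D$ have $q$ elements. The partition induced on $T$ is denoted by $\mathcal P\cap T$. Its clusters satisfy
$$|P_j\cap T|\ge u-(n-q)\ge\varrho q. \tag{4.1}$$
If $\mathcal T=\{T_1,\dots,T_{g-1}\}$ is a partition of $T$, then $\mathcal P\sqcap\mathcal T$ denotes the partition in the $(g-1)g$ *cells* $P_j\cap T_k$. Some cell has at least $h+1$ points, so Lemma A.1 gives $W_{\mathcal P\cap T}\succeq W_{\mathcal P\sqcap\mathcal T}\succ0$. We measure the gaps between the clusters and their diameters by
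$$\Delta_T=\min\big\{\|s-s'\|^2_{S_{\mathcal P\cap T}}:\ s\in\operatorname{conv}(P_i\cap T),\ s'\in\operatorname{conv}(P_j\cap T),\ i\ne j\big\},$$
$$\Gamma_T=\max_{\mathcal T}\ \max_j\ \max_{s,s'\in P_j\cap T}\|s-s'\|^2_{S_{\mathcal P\sqcap\mathcal T}} .$$
We say that $D$ has the *separation property* if it has such a partition $\mathcal P$ with
$$\Big(1+\frac{\kappa\Delta_T}p\Big)^p\ \ge\ g^2c^{-d}\,\frac{\det W_{\mathcal P\cap R}}{\det W_{\mathcal P\cap T}}\Big(1+\frac{\gamma\Gamma_T}d\Big)^d \tag{4.2}$$
for all $T\subset R\subset D$ such that $|T|=q$ and $|R|=r$.

GR's class $\mathcal L_{u,\varrho,c}$ is defined by the same inequality with stronger demands:

- it has $c^{-2d}$ in place of $c^{-d}$;
- it is required for all $T$ with $q\le|T|<r$;
- in the full and diagonal cases, $s,s'$ in $\Gamma_T$ run through all of $P_j$.

Their spherical condition is written with traces. It is the $d$-th root of the present form, because $\det S=(\operatorname{tr}S/d)^d$ and $\|v\|_S^2=d|v|^2/\operatorname{tr}S$ for spherical $S$. Therefore, *every member of $\mathcal L_{u,\varrho,c}$ has the separation property.* Both classes are nonempty, since translating the clusters far apart makes $\Delta_T$ large and leaves the right side unchanged.

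The next lemma says that $g-1$ clusters fit separated data badly.

**4.2 Lemma.** *If $T$ and $R$ satisfy (4.2), then every partition $\mathcal T$ of $T$ in $g-1$ clusters satisfies*
$$\det W_{\mathcal T}\ge g^2c^{-d}\det W_{\mathcal P\cap R}.$$

PROOF. Let the cell $P_j\cap T_k$ have size $n_{jk}$ and centroid $z_{jk}$. Denote the row and column sums of the table $(n_{jk})$ by $n_{j\cdot}$ and $n_{\cdot k}$, and put $W_0=W_{\mathcal P\sqcap\mathcal T}$. Lemma A.1(b), applied to the columns and to the rows, gives
$$W_{\mathcal T}=W_0+B,\qquad B=\sum_k\sum_{i<j}\frac{n_{ik}n_{jk}}{n_{\cdot k}}\,[z_{ik}-z_{jk}],$$
$$W_{\mathcal P\cap T}=W_0+B',\qquad B'=\sum_j\sum_{k<l}\frac{n_{jk}n_{jl}}{n_{j\cdot}}\,[z_{jk}-z_{jl}].$$
Terms involving empty cells are omitted.

The coefficients of $B$ sum to at least $\kappa q$. For $g=2$, the sum is $n_{1\cdot}n_{2\cdot}/q$, and (4.1) applies. Let $g\ge3$. Each of the $g-1$ columns has at most one entry exceeding half its sum, so one of the $g$ rows, say $i$, contains no such entry. The terms involving this row alone contribute
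$$\sum_kn_{ik}\,\frac{n_{\cdot k}-n_{ik}}{n_{\cdot k}}\ge\frac{n_{i\cdot}}2\ge\frac{\varrho q}2 .$$

The coefficients of $B'$ sum to $\sum_j\big(n_{j\cdot}^2-\sum_kn_{jk}^2\big)/(2n_{j\cdot})\le\gamma q$, because $\sum_kn_{jk}^2\ge n_{j\cdot}^2/(g-1)$.

Now $z_{jk}\in\operatorname{conv}(P_j\cap T)$ and $W_0\preceq W_{\mathcal P\cap T}$. Hence $\|z_{ik}-z_{jk}\|^2_{W_0}\ge\Delta_T/q$ for $i\neq j$ and, by convexity, $\|z_{jk}-z_{jl}\|^2_{W_0}\le\Gamma_T/q$. It follows that $\operatorname{tr}W_0^{-1}B\ge\kappa\Delta_T$ and $\operatorname{tr}W_0^{-1}B'\le\gamma\Gamma_T$. By Lemma A.2(a),
$$\frac{\det W_{\mathcal T}}{\det W_0}\ge\Big(1+\frac{\kappa\Delta_T}p\Big)^p,\qquad\frac{\det W_{\mathcal P\cap T}}{\det W_0}\le\Big(1+\frac{\gamma\Gamma_T}d\Big)^d .$$
Divide the first inequality by the second and use (4.2). ∎

**4.3 Theorem.** *(Restricted breakdown point of the means; GR, Theorem 4.4.) Let $g\ge2$ and $r<n$.*

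*(a) Assume $q<r$, let $D$ have the separation property with partition $\mathcal P$, and put*
$$K^2=d\,g^2c^{-d}\lambda(D)^{1-d}\det W_{\mathcal P}.$$
*After at most $r-q$ admissible replacements, all means of the MTLE lie within distance $K$ of $D$. Hence $\beta_{\rm mean}(D)\ge(r+1-q)/n$.*

*(b) Every admissible $D$ satisfies $\beta_{\rm mean}(D)\le(n-r+1)/n$.*

*(c) Assume $2r-n\ge(g-1)gh+1$ and $2(n-r)<u\le n/g$, and put $\varrho=\frac{u-2(n-r)}{2r-n}$. Every $D$ with the separation property satisfies $\beta_{\rm mean}(D)=(n-r+1)/n$.*

*(d) In the situation of (a), the MTLE discards every replacement farther than $2K$ from $D$.*

*In particular, (a) and (c) hold for the restricted breakdown point w.r.t. $\mathcal L_{u,\varrho,c}$.*

PROOF. (a) and (d). Let $M$ be the modified data set, let $(R^*,\theta^*)$ be an MTLE, and let $A$ be its matrix from Section 2. We have $|R^*\cap D|\ge q$ and $|M\cap D|\ge n-r+q\ge r$. So we may choose $T\subseteq R^*\cap D$ of size $q$, and then $R$ of size $r$ with $T\subset R\subseteq M\cap D$. The clusters of $\mathcal P\cap R$ are nonempty by (4.1), and Proposition 2.2 gives
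$$\det A<g^2c^{-d}\det W_{\mathcal P\cap R}. \tag{4.3}$$

($\alpha$) *Every index $j$ is assigned to some point of $T$.* Otherwise, the assignment would define a partition $\mathcal T$ of $T$ in $g-1$ clusters. Since $A\succeq W_{\mathcal T}$ by Lemma 2.1(a), inequality (4.3) would contradict Lemma 4.2.

($\beta$) *Every $x\in R^*$ satisfies $|x-m(x)|\le K$.* Since $q\ge gh+1$, all eigenvalues of $A$ are at least $\lambda(D)$. Hence none exceeds $\lambda(D)^{1-d}\det A$. With (4.3) and $W_{\mathcal P\cap R}\preceq W_{\mathcal P}$, we obtain
$$\sum_{x\in R^*}|x-m(x)|^2=\operatorname{tr}A\le d\,\lambda(D)^{1-d}\det A\le K^2 .$$

By ($\alpha$) and ($\beta$), each mean lies within distance $K$ of a point of $T\subseteq D$. By ($\beta$) again, each retained point lies within distance $2K$ of $D$.

(b) Replace $n-r+1$ points with points whose first coordinates exceed $t$. At least one of them is retained, so $|\bar x_{R^*}|\to\infty$ as $t\to\infty$. Summing the first equation of (2.2) over $j$ shows that $\bar x_{R^*}$ is a convex combination of the means. Hence the means are unbounded.

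(c) Here $0<\varrho<1$ and $(n-u)/(1-\varrho)=2r-n$. Thus $q=2r-n<r$, and the bounds in (a) and (b) coincide. ∎

**4.4 Corollary.** *(GR, Corollary 4.5.) Let $g\ge2$ and $0<\eta<\delta<1/g$. Put $r=\lceil n(1-\frac1{2g}+\frac\delta2)\rceil$, $u=\lceil n(\frac1g-\eta)\rceil$, and $\varrho=\frac{\delta-\eta}{1-1/g+\delta}$. As $n\to\infty$, the breakdown point of the means restricted to data sets with the separation property, or to $\mathcal L_{u,\varrho,c}$, tends to $\frac12(\frac1g-\delta)$.*

PROOF. We have $(n-u)/(1-\varrho)\le n(1-\frac1g+\delta)\le2r-n$. For large $n$, therefore, $u\le n/g$ and $q=2r-n<r$. By Theorem 4.3(a) and (b), the breakdown point equals $(n-r+1)/n$. ∎

**4.5. Illustrations.** The following examples explain our two readings of GR's statement. Neither is needed for the proofs above. In both, $g=2$ and $c=1$, so that $\gamma=0$.

(a) *Rounding.* GR print the bound in Part (a) with $q$ not rounded up, although their Lemma 4.1, from which they derive it, has an integer $q$. Rounding affects neither their class of data sets, nor Part (c), nor the corollary. Without it, the bound is false.

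Let $d=1$, $n=8$, $r=6$, $u=4$, and $\varrho=1/10$. The unrounded $q$ is $40/9$, which would give the lower bound $23/72>1/4$. For large $a$, the set
$$D=\{0,1,2,3\}\cup\{a,a+10,a+20,a+30\}$$
belongs to $\mathcal L_{u,\varrho,c}$. Replace its last two points with $y$ and $y+1$. Proposition 2.2, applied to the clusters $\{0,1,2,3\}$ and $\{y,y+1\}$, gives $A<22$.

If both replacements were discarded, then $0$, $a$, and $a+10$ would be retained. Two of them would share a mean, forcing $A\ge50$. So a replacement is retained, and the means break down as $y\to\infty$, just as in the proof of Part (b). Hence $\beta_{\rm mean}(D)\le1/4$, which is exactly the rounded bound.

(b) *The diagonal model.* GR display one separation condition for the full and diagonal models. In the latter, we have read its matrices as their diagonal parts, for only these are guaranteed to be invertible. With full matrices, the theorem fails in the diagonal model even when the inverses exist.

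Let $d=2$, $n=10$, $r=8$, $u=5$, and $\varrho=1/6$, an instance of Part (c). Take the two clusters
$$\{(t,t^2):t=0,1,2,3,4\}\quad\text{and}\quad\{(t,t^2+a):t=5,20,40,60,80\}.$$
For large $a$, they satisfy GR's condition with full matrices. By affine invariance, so do their images under $(t,s)\mapsto(t+\varepsilon s,t-\varepsilon s)$. For small $\varepsilon>0$, the image points are close to $(t,t)$.

Replace the points with $t=60,80$ by $(y,y)$ and $(y+1,y+1)$. In the diagonal model, the six points with $t\le5$ and the pair of replacements have a pooled SSP matrix close to $18I_2$. Proposition 2.2 then gives $\det A<37^2$. Discarding both replacements would retain the points with $t=0,20,40$ and force $A\succeq199I_2$. So two replacements cause breakdown, whereas Part (c) would require three.

**4.6. Summary and Discussion.** Once each observation is assigned to its nearest mean, the constrained mixture likelihood is controlled by the determinant criterion of cluster analysis, at the price of the factor $g^2c^{-d}$. The robustness of the means is then a statement about finitely many partitions of the clean data. Separation enters only through the conclusion of Lemma 4.2. Any other condition that implies this conclusion may therefore replace (4.2) in Theorem 4.3.

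## A Appendix

We collect the classical facts used above.

**A.1 Lemma.** *Let $U\subseteq\mathbb R^d$ be finite and nonempty.*

*(a) (Steiner's formula.) For all $m$, $\sum_{x\in U}[x-m]=W_U+|U|\,[\bar x_U-m]$. In particular, $W_U\preceq W_{U'}$ if $U\subseteq U'$.*

*(b) If $U$ is partitioned in nonempty sets $U_a$ with sizes $n_a$ and centroids $z_a$, then*
$$W_U=\sum_aW_{U_a}+\frac1{|U|}\sum_{a<b}n_an_b[z_a-z_b].$$

PROOF. Since $[v]$ is a linear function of $vv^{\mathrm T}$, it suffices to treat the full model. For (a), expand about $\bar x_U$; the mixed terms vanish. By (a), $W_U=\sum_aW_{U_a}+\sum_an_a[z_a-\bar x_U]$. The same expansion gives $\sum_{a,b}n_an_b[z_a-z_b]=2|U|\sum_an_a[z_a-\bar x_U]$, and (b) follows. ∎

**A.2 Lemma.** *Let $V\succ0$ and $B\succeq0$ be of the type of the model, and let $t=\operatorname{tr}V^{-1}B$.*

*(a) $(1+t/p)^p\le\det(V+B)/\det V\le(1+t/d)^d$.*

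*(b) If $B\succ0$, then $\ln\det V+t\ge d+\ln\det B$.*

PROOF. The eigenvalues $\mu_i$ of $V^{-1}B$ are nonnegative with sum $t$, and the quotient in (a) is $\prod_i(1+\mu_i)$. This product is at least $1+t$. By the arithmetic-geometric inequality it is at most $(1+t/d)^d$, with equality in the spherical model. For (b), sum the inequalities $\mu_i\ge1+\ln\mu_i$. ∎
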